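\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{How Wide Must a Representation Be?\\ Optimal Rates for Representation and Transfer Learning with a Majority of Outlier Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When most tasks in multi-task learning are outliers, the representation shared by the inliers is not identifiable, but it can be enclosed in a wider subspace. Huang, Feng and Ying (2025) do this with a thresholded singular value decomposition. Their width grows with the rank of the outliers, and their error bound does not vanish as tasks are added. We determine the optimal trade-off between width and accuracy, up to logarithmic factors. Consider $T$ regressions in $\R^p$ with $n$ observations each, where any fixed fraction below one has arbitrary coefficients and the rest share a rank-$r$ representation. The smallest squared error attainable at width $k$ is
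$\frac rn\big(k^{-1/2}+\sqrt{p/T}+p/T\big)$,
and an iterated spectral method attains it in polynomial time. Thus width is a statistical resource: reducing the error by a factor $\delta$ takes about $p\delta^{-4}$ tasks at width $\delta^{-4}$, and superpolynomially many at any polynomially smaller width. A fraction $\eta$ of tasks with arbitrary data adds a term $\eta r/n$ that width cannot remove. We also find the minimax rate for transfer to a target with $n_0$ observations. It contains a new term $(r^2/(n^2n_0))^{1/3}$ and is attained without knowing the rank, the contamination level or the task similarity.
\end{abstract}

\section{Introduction}

Multi-task learning (MTL) estimates many related models jointly, so that each benefits from the data of the others (Caruana, 1997; Baxter, 2000). In representation MTL the coefficients of $T$ regressions lie near a common $r$-dimensional subspace of $\R^p$. With $n$ observations per task and the usual scaling, this subspace can be learned with squared error $pr/(nT)$ (Tian, Gu and Feng, 2025). Collecting more tasks therefore makes the representation as accurate as we wish, and a new task can then be learned as if it had $r$ parameters (Du et al., 2021; Tripuraneni, Jin and Jordan, 2021).

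Large collections of tasks are rarely this clean, and they fail in two ways. A hospital that serves a different population reports sound data from a regression with unrelated coefficients. We call such a task an \emph{outlier}. A site with a broken pipeline may report data that follow no regression at all. We call such a task \emph{corrupted}. Outliers can easily form the majority, even when corrupted tasks are rare.

Huang, Feng and Ying (2025) proposed a way to handle a contaminated majority. Their robust and adaptive spectral method (RAS) does not try to return an $r$-dimensional subspace. It returns a wider one, which is judged only by how well it \emph{contains} the inlier subspace. Their guarantee has two limitations. The width may be as large as $r$ plus the rank of the contaminated tasks, which is all of $\R^p$ in general. In addition, the squared error bound has a floor of order $r/n$, however many tasks are observed. This raises a basic question about their approach: \emph{how much accuracy can a given width buy?}

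In this paper we answer that question up to logarithmic factors. Fix any contamination proportion $\varepsilon\in(0,1)$, and let $\eta$ be the proportion of corrupted tasks. For an exactly shared representation and $r\lesssim k\lesssim p$, the minimax squared containment error at width $k$ is
\begin{equation}\label{eq:intro1}
\frac rn\Big(\frac1{\sqrt k}+\sqrt{\frac pT}+\frac pT+\eta\Big).
\end{equation}
Only the third term is present in the clean problem. The formula has three consequences.

First, outliers and corrupted tasks have different costs. A constant fraction of corrupted tasks makes the floor of RAS unavoidable, up to logarithms. Outliers create no floor, whatever their rank and magnitude.

Second, over-parametrization is necessary, even if $r$ is known and the outliers are a small minority. At fixed width the error decays only logarithmically in $T$. With growing width it decays polynomially.

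Third, for a target task with $n_0$ observations, the minimax squared error over \emph{all} estimators is
\begin{equation}\label{eq:intro2}
\Big\{\frac r{n_0}+\Big(\frac{r^2}{n^2n_0}\Big)^{1/3}+\frac rn\Big(\sqrt{\frac pT}+\frac pT+\eta\Big)\Big\}\wedge\frac p{n_0}.
\end{equation}
It is attained by a linear fit on a representation of width about $r+(rn_0/n)^{2/3}$. The right width thus depends on how much data the target has.

The upper bounds come from one algorithm, which alternates a debiased RAS step with a screening of tasks by leverage. Our bounds also allow heterogeneous inliers. In the regime below the floor, the containment bounds remain matched as $\varepsilon\to1$.

\subsection{Related Literature}

Rates for learning a shared subspace from clean tasks are studied by Du et al.\ (2021), Tripuraneni, Jin and Jordan (2021), and Cai, Chakraborty and Kpotufe (2026). Duan and Wang (2023) and Tian, Gu and Feng (2025) allow a small fraction of contaminated tasks. Tian, Li and Avella Medina (2026) obtain near-minimax rates by filtering, for tasks close to a common parameter and $\varepsilon<1/2$. In these robust methods the contamination error does not decrease with $T$.

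Robust subspace recovery with few inliers is studied by Hardt and Moitra (2013), Raghavendra and Yau (2020), Bakshi and Kothari (2021), and Lerman and Zhang (2026). Bhaskara and Kumar (2018) use extra dimensions for low-rank approximation with outliers. Our screening step follows Tyler (1987) and Dunagan and Vempala (2004), who down-weight or remove points of high leverage. The new difficulty here is that leverage is observed with noise.

Our outliers are the regression analogue of mean-shift contamination, under which a location can be estimated only at a logarithmic rate (Carpentier et al., 2021; Kotekal and Gao, 2025). The closest algorithmic work is that of Diakonikolas, Iakovidis, Kane and Pittas (2025). For a Gaussian mean with identity covariance and a contaminated minority, they repeatedly reweight the data and reduce the dimension spectrally. They then finish with a step whose cost is exponential in the inverse accuracy. We borrow the idea of repeated dimension reduction. We treat subspaces, a contaminated majority and unknown noise laws, and we find the optimal dimension. Chen, Compton, Kane and Li (2025) study a related trade-off between accuracy and list size for Gaussian means. Combining untrusted and trusted data, as in our transfer problem, is the semi-verified model of Charikar, Steinhardt and Valiant (2017).

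Our lower bounds use three known devices: Chebyshev extrapolation (as in Carpentier et al., 2021), the two-component mixtures behind the $(p/T)^{1/4}$ rate of Doss et al.\ (2023), and the link between contamination and total variation (Chen, Gao and Ren, 2018). To our knowledge, the lower bound in terms of width and the rates \eqref{eq:intro1} and \eqref{eq:intro2} are new.

\subsection{Notations and Organization}

The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\op{\cdot}$ and $\|\cdot\|_{\rm F}$. The projector onto a subspace $W$ is $P_W$, and $\dim W$ is its \emph{width}. The point mass at $w$ is $\Delta_w$. We write $a\wedge b=\min\{a,b\}$ and $[T]=\{1,\dots,T\}$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the constants of Assumption \ref{a1} unless stated otherwise.

Section \ref{sec:setup} gives the model and the algorithm. Section \ref{sec:theory} treats the representation, and Section \ref{sec:TL} treats transfer learning. Section \ref{sec:disc} lists what remains open. Proofs are in the Appendix.

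\section{Problem Setup and Algorithm}\label{sec:setup}

\subsection{Problem Setup}

Each task $t\in[T]$ provides $n$ pairs $(x_i^{(t)},y_i^{(t)})\in\R^p\times\R$. The tasks are divided into three unknown sets: the inliers $S$, the outliers $O$ and the corrupted tasks $F$. With $\alpha=1-\varepsilon$, we suppose that
\[
|S|\ge\alpha T,\qquad |F|\le\eta T .
\]
Tasks in $S\cup O$ are called \emph{honest}. They follow
\begin{equation}\label{eq:model}
y_i^{(t)}=(x_i^{(t)})^\top\beta_t+\epsilon_i^{(t)},\qquad i=1,\dots,n,
\end{equation}
with deterministic coefficients. For $t\in O$ the vector $\beta_t$ is unrestricted. The data of the tasks in $F$ have an arbitrary joint law and are independent of the honest data. Taking $\eta=\varepsilon$ allows every task outside $S$ to be arbitrary. The case $\eta=0$ is that of the second part of Theorem 9 in Huang, Feng and Ying (2025), and of all their experiments.

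\begin{assumption}\label{a1}
The honest tasks are independent, and each consists of i.i.d.\ observations. The covariates are centered and sub-Gaussian, with covariance eigenvalues in $[c_{\min},c_{\max}]\subset(0,\infty)$. The noise is centered, sub-Gaussian and independent of the covariates. All sub-Gaussian norms are bounded by a constant.
\end{assumption}

\begin{assumption}\label{a2}
There is $\bar A\in\R^{p\times r}$ with orthonormal columns such that, with $\bar P=\bar A\bar A^\top$ and $\bar\beta_t=\bar P\beta_t$,
\[
\|\beta_t\|\le\zeta\ \text{ and }\ \|\beta_t-\bar\beta_t\|\le h\|\beta_t\|\ \text{ for } t\in S,
\qquad
\frac1{|S|}\sum_{t\in S}\bar\beta_t\bar\beta_t^\top\succeq\sigma^2\bar P .
\]
\end{assumption}

Put $\bar r=\zeta^2/\sigma^2\ge r$ and $\Lambda=\lceil\log(3npT(1+\zeta^2))\rceil$.

\begin{assumption}\label{a3}
$n\ge C(p+\log T)$ and $\alpha T\ge C\bar r\Lambda^3$, for a large enough constant $C$.
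\end{assumption}

The loss of a subspace $W$ is the containment error of Huang, Feng and Ying (2025),
\[
\err(W)=\op{(I-P_W)\bar A}.
\]

\begin{remark}
Covariances and noise laws are unknown and may differ between tasks. The condition involving $h$ follows from the usual bound $h$ on the distance between the task-specific and central projectors. The standard diversity condition is $\bar r\asymp r$, and \eqref{eq:intro1}--\eqref{eq:intro2} are written for $\bar r\asymp r$, $\zeta\asymp1$ and $h=0$. Compared with the analysis of RAS, we additionally use a bound on the largest inlier norm and a mild lower bound on the number of inliers.
\end{remark}

\subsection{Our Algorithm: Iterated Spectral Method}

\begin{algorithm}[ht]
\caption{Iterated Spectral Method (ISM)}\label{alg:ism}
\KwIn{Data of the $T$ tasks, norm bound $\zeta$, threshold $\tau\in(0,\zeta^2]$, constant $C_0$}
\KwOut{Nested subspaces $W_1\supseteq\dots\supseteq W_{J+1}$, where $J=16\Lambda^2$}
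\underline{Step 1:} (Single-task regression) Split each task into two halves of size $n'=\lfloor n/2\rfloor$. On each half compute the least squares estimate $b$ and $V=(X^\top X)^{-1}\|y-Xb\|^2/(n'-p)$. Denote the results by $(b_t',V_t')$ and $(b_t'',V_t'')$. Call task $t$ \emph{valid} if both are defined and $\op{V_t''}\le C_0/n$.\\
\underline{Step 2:} (Batching) Draw disjoint batches $I_1,\dots,I_J\subset[T]$ of size $N=\lfloor T/J\rfloor$ uniformly at random. Set $W_1=\R^p$ and $H_1=\zeta^{-2}I$. Run Steps 3 and 4 for $j=1,\dots,J$, writing $m_j=\dim W_j$ and $P_j=P_{W_j}$.\\
\underline{Step 3:} (Screening) For valid $t\in I_j$ let $\ell_t'=\tr\{H_j(b_t'b_t'^\top-V_t')\}$, and define $\ell_t''$ in the same way. Keep $t$ if $\ell_t'\le m_j/20$ and $\ell_t''\le m_j/4$.\\
\underline{Step 4:} (Thresholding) Compute the eigendecomposition
\[
M_j=\frac1N\sum_{t\ \mathrm{kept}}P_j(b_t''b_t''^\top-V_t'')P_j=\sum_i\lambda_iu_iu_i^\top .
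\]
Set $W_{j+1}=\mathrm{span}\{u_i:\lambda_i\ge\tau\}$ and $H_{j+1}=\sum_{\lambda_i\ge\tau}u_iu_i^\top/(\lambda_i\wedge\zeta^2)$.
\end{algorithm}

Algorithm \ref{alg:ism} needs $2T$ least squares fits and $J$ eigendecompositions. Its estimate at width $k$, denoted by $\widehat W_k$, is the first subspace in the chain with dimension at most $k$.

Step 4 is the spectral step of RAS with the noise covariance subtracted. The subtraction permits thresholds far below $1/n$. Honest outliers can only add to the second moment, so a direction with a small eigenvalue carries little inlier signal and can be dropped.

Step 3 forces the width down. The score $\ell'_t$ estimates the leverage $\beta_t^\top H_j\beta_t$. Tasks that fill all $m_j$ retained directions have average leverage of order $m_j$, whereas an inlier has leverage $O(\bar r/\alpha)$. The noise in the score is of order $\|H_j\|_{\rm F}/n\le\sqrt{m_j}/(n\tau)$. The two kinds of task can therefore be separated as long as $\tau\gg1/(n\sqrt{m_j})$. This is the origin of the term $k^{-1/2}$ in \eqref{eq:intro1}.

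\section{Theoretical Guarantees}\label{sec:theory}

Define the rate
\[
\rho(k)=\frac1{\alpha n\sigma^2}\Big(\frac1{\sqrt k}+\sqrt{\frac pT}+\frac pT+\eta\Big)+\bar rh^2 .
\]

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $C_0$ and then $C_1$ be large enough constants. Let $k\ge C_1\bar r/\alpha$ and $\tau_k\le\tau\le\zeta^2$, where
\[
\tau_k=C_1\Big\{\frac1n\Big(\frac\Lambda{\sqrt k}+\sqrt{\frac{p\Lambda^3}T}+\frac{p\Lambda^3}T+\eta\Big)+\alpha h^2\zeta^2\Big\}.
\]
With probability at least $1-T^{-2}$, the subspace $\widehat W_k$ exists and
\[
\err(\widehat W_k)^2\le\frac{256\,\Lambda^2\tau}{\alpha\sigma^2}.
\]
In particular, $\err(\widehat W_k)^2\lesssim\Lambda^5\rho(k)$ if $\tau\le2\tau_k$.
\end{theorem}

If $\tau_k>\zeta^2$, then $\Lambda^5\rho(k)\gtrsim1$ and the last bound holds for any subspace. Neither the rank nor the size of the outlier coefficients appears in the theorem.

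Next we show that each term is necessary. Let $\cP$ be the class of all models of Section \ref{sec:setup} that satisfy Assumption \ref{a2} with the given parameters, and whose honest tasks have $\cN(0,I_p)$ covariates and $\cN(0,1)$ noise. A member of $\cP$ includes the choice of $S$ and $\bar A$. Estimators may be randomized and may know all parameters of the class. Define
\[
\underline\rho(k)=\frac1{n\sigma^2}\Big[\Big\{1\wedge\frac1\alpha\Big(\frac1{\sqrt k}+\sqrt{\frac pT}+\eta\Big)\Big\}+\frac p{\alpha T}\Big]+\bar rh^2 .
\]

\begin{theorem}\label{thm:lower}
Fix $\varepsilon_0>0$, and allow all constants, including that of Assumption \ref{a3}, to depend on it. Suppose that $\varepsilon\ge\varepsilon_0$, $\bar r=4r$, $r\le k\le cp$ and Assumption \ref{a3} holds. Let $\widehat W$ be any estimator of width at most $k$.
\begin{enumerate}[(i)]
\item Under some member of $\cP$, with probability at least $1/2$,
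\[
\err(\widehat W)^2\ge c\,\frac{\underline\rho(k)\wedge1}{\log^5T}.
\]
\item If $k\le cr/\alpha$, then under some member of $\cP$, $\err(\widehat W)^2\ge1/2$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

Part (ii) shows that the width $r/\alpha$ required by Theorem \ref{thm:upper} is optimal up to a constant. For fixed $\varepsilon$ we have $\underline\rho(k)\asymp\rho(k)$, which gives \eqref{eq:intro1}. The rates also agree uniformly as $\varepsilon\to1$, provided that $k^{-1/2}+\sqrt{p/T}+\eta\lesssim\alpha$.

For comparison, Proposition 7 of Huang, Feng and Ying (2025) gives $\err^2\lesssim(n\sigma^2)^{-1}\{1+p/(\alpha T)\}$ when $h=0$, at a width that can reach $(r+\varepsilon T)\wedge p$. For fixed $\eta=\varepsilon$, our results show that this accuracy is nearly optimal at every width up to $cp$, and that width $O(r)$ already achieves it up to logarithms. For $\eta=0$ the floor $1/(n\sigma^2)$ can be broken, and there is a threshold in width for doing so with polynomially many tasks.

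\begin{corollary}\label{cor:sep}
Fix $\varepsilon\in(0,1)$ and allow constants to depend on it. Let Assumptions \ref{a1}--\ref{a3} hold with $\eta=h=0$, $\bar r=4r$ and $n\sigma^2\ge1$. For $\delta\in(0,1)$, consider the goal that $\err^2\le\delta^2/(n\sigma^2)$ with probability at least $2/3$.
\begin{enumerate}[(i)]
\item ISM meets the goal if $k\ge C(r+\Lambda^{10}\delta^{-4})$ and $T\ge C\Lambda^{10}p\,\delta^{-4}$.
\item If an estimator of width $k\in[r,cp]$ meets the goal throughout $\cP$, then $T\ge\exp\{c\,(k\delta^4)^{-1/10}\}$.
\end{enumerate}
\end{corollary}

Both parts follow by substitution into Theorems \ref{thm:upper} and \ref{thm:lower}. In particular, width $\delta^{-4+\gamma}$ requires $\exp(c\,\delta^{-\gamma/10})$ tasks for any $\gamma>0$, regardless of computing power.

\section{Applications in Transfer Learning}\label{sec:TL}

We now add a target task with $n_0$ observations $(X_0,y_0)$ and coefficient $\beta_0$.

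\begin{assumption}\label{a4}
The target is independent of the $T$ source tasks and satisfies \eqref{eq:model} and Assumption \ref{a1}. Moreover $\|\beta_0\|\le\zeta$, $\|(I-\bar P)\beta_0\|\le h\zeta$ and $n_0\ge C(p+\log T)$.
\end{assumption}

Algorithm \ref{alg:tl} lets the target choose the width and the threshold by penalized least squares (Birg\'e and Massart, 2001). It does not use $r,\varepsilon,\eta,h$ or $\sigma$.

\begin{algorithm}[ht]
\caption{ISM-Transfer}\label{alg:tl}
\KwIn{Source data, target data $(X_0,y_0)$, norm bound $\zeta$, constants $C_0,C_2$}
\KwOut{Estimator $\widehat\beta_0$}
\underline{Step 1:} Run Algorithm \ref{alg:ism} with $\tau=2^{-i}\zeta^2$ for $i=0,\dots,2\Lambda$. Collect all resulting subspaces in $\mathcal W$.\\
\underline{Step 2:} Minimize $\|y_0-X_0\beta\|^2+C_2\dim W$ over $W\in\mathcal W$ and $\beta\in W$. Return the projection of the minimizer onto the ball of radius $\zeta$.
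\end{algorithm}

Define
\[
\mathcal R(s)=\Big\{\frac s{n_0}+\Big(\frac{s^2}{n^2n_0}\Big)^{1/3}+\frac sn\Big(\sqrt{\frac pT}+\frac pT+\eta\Big)+\bar rh^2\zeta^2\Big\}\wedge\frac p{n_0}\wedge\zeta^2 .
\]

\begin{theorem}\label{thm:TL}
\begin{enumerate}[(i)]
\item Let Assumptions \ref{a1}--\ref{a4} hold, and let $C_0,C_2$ be large enough. With probability at least $1-2T^{-2}$, Algorithm \ref{alg:tl} satisfies
\[
\|\widehat\beta_0-\beta_0\|^2\lesssim\Lambda^5\,\mathcal R(\bar r/\alpha).
\]
\item Suppose that $\varepsilon\ge\varepsilon_0$, $\bar r=4r$, $r\le cp$, $n_0\ge C(p+\log T)$ and Assumption \ref{a3} holds, with constants depending on $\varepsilon_0$. Let $\widehat\beta_0$ be any estimator based on the source and target data. There are a member of $\cP$ and a Gaussian target satisfying Assumption \ref{a4} such that, with probability at least $1/4$,
\[
\|\widehat\beta_0-\beta_0\|^2\ge c\,\mathcal R(r)/\log^3T .
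\]
\end{enumerate}
\end{theorem}

For fixed $\varepsilon$ the bounds agree up to logarithmic factors, which gives \eqref{eq:intro2}. The lower bound applies to estimators that process all raw data jointly. Little is lost, therefore, by compressing the sources into a short list of subspaces before the target is seen.

To illustrate, take $\eta=h=0$ and $T\ge p^2$, and ignore logarithms. The bound for RAS-Transfer (Huang, Feng and Ying, 2025, Corollary 12) improves on target-only regression when the outliers have low rank and $n_0\ll np/r$. By Theorem \ref{thm:TL}, sources with outliers of any rank remain useful until $n_0\asymp np^{3/2}/r$, and in the worst case no further.

\section{Discussion}\label{sec:disc}

Enlarging a representation was introduced as a way to absorb contaminated tasks. We have shown that it is also necessary for learning at a polynomial rate in the presence of outliers, and that the containment error decreases as the fourth root of the width.

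Several questions remain open. Our bounds differ by logarithmic factors, and we have not optimized the constants of the algorithm or tested it numerically. We do not determine the dependence on $\varepsilon$ as $\varepsilon\to0$. As $\varepsilon\to1$, our bounds need not match for transfer, nor for containment above the floor. Finally, the upper bounds use $n\gtrsim p$ and the independence of the corrupted data from the honest data.

\section*{References}
\begingroup\small\parindent0pt\parskip2pt

Bakshi, A. and Kothari, P. K. (2021). List-decodable subspace recovery: dimension independent error in polynomial time. \emph{SODA}.

Baxter, J. (2000). A model of inductive bias learning. \emph{J. Artif. Intell. Res.} 12.

Bhaskara, A. and Kumar, S. (2018). Low rank approximation in the presence of outliers. \emph{APPROX}.

Birg\'e, L. and Massart, P. (2001). Gaussian model selection. \emph{J. Eur. Math. Soc.} 3.

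Cai, T., Chakraborty, A. and Kpotufe, S. (2026). The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. \emph{Ann. Statist.} 49.

Caruana, R. (1997). Multitask learning. \emph{Machine Learning} 28.

Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. \emph{STOC}.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46.

Chen, Z., Compton, S., Kane, D. and Li, J. (2025). High-accuracy list-decodable mean estimation. Preprint.

Diakonikolas, I., Iakovidis, G., Kane, D. and Pittas, T. (2025). Efficient multivariate robust mean estimation under mean-shift contamination. \emph{ICML}.

Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.} 51.

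Du, S. S., Hu, W., Kakade, S. M., Lee, J. D. and Lei, Q. (2021). Few-shot learning via learning the representation, provably. \emph{ICLR}.

Duan, Y. and Wang, K. (2023). Adaptive and robust multi-task learning. \emph{Ann. Statist.} 51.

Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. \emph{J. Comput. System Sci.} 68.

Hardt, M. and Moitra, A. (2013). Algorithms and hardness for robust subspace recovery. \emph{COLT}.

Huang, Y., Feng, Y. and Ying, Z. (2025). Robust and adaptive spectral method for representation multi-task learning with contamination. arXiv:2509.06575.

Kotekal, S. and Gao, C. (2025). Optimal estimation of the null distribution in large-scale inference. \emph{IEEE Trans. Inform. Theory} 71.

Lerman, G. and Zhang, T. (2026). The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782.

Raghavendra, P. and Yau, M. (2020). List decodable subspace recovery. \emph{COLT}.

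Tian, Y., Gu, Y. and Feng, Y. (2025). Learning from similar linear representations: adaptivity, minimaxity, and robustness. \emph{J. Mach. Learn. Res.} 26.

Tian, Y., Li, M. and Avella Medina, M. (2026). Contaminated multi-task learning with heterogeneity: fundamental limits and optimal algorithms. arXiv:2607.02681.

Tripuraneni, N., Jin, C. and Jordan, M. I. (2021). Provable meta-learning of linear representations. \emph{ICML}.

Tropp, J. A. (2011). Improved analysis of the subsampled randomized Hadamard transform. \emph{Adv. Adapt. Data Anal.} 3.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. \emph{Ann. Statist.} 15.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\par\endgroup

\appendix
\numberwithin{equation}{section}
\section{Proof of Results in Sections \ref{sec:theory} and \ref{sec:TL}}

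\subsection{Proof of Theorem \ref{thm:upper}}

Let $\alpha_S=|S|/T\ge\alpha$ and $q=(p+\log T)/N\lesssim p\Lambda^3/T$. By Assumption \ref{a3}, $\alpha N/\bar r$ exceeds a large multiple of $\Lambda$. By Lemma \ref{lem:std}(i) and (iii), the following holds with probability at least $1-T^{-3}$. Every half-design $X$ of an honest task has full column rank and $\op{X^+}^2\le C/n$, where $X^+=(X^\top X)^{-1}X^\top$. Moreover, for every $j$,
\begin{equation}\label{eq:batch}
\frac1N\sum_{t\in I_j\cap S}\bar\beta_t\bar\beta_t^\top\succeq\frac{\alpha_S\sigma^2}2\bar P,\qquad
\frac{|I_j\cap S|}N\le3\alpha_S,\qquad
\frac{|I_j\cap F|}N\le2\eta+Cq .
\end{equation}
We condition on the batches, the honest designs and the corrupted data, and assume these properties.

Call round $j$ \emph{active} if $m_j>k$. The active rounds form an initial segment. The matrix $H_j$ depends only on earlier batches. It has rank $m_j$, and $\op{H_j}\le1/\tau$. In Parts 1 and 2 we fix an active round and also condition on the earlier batches.

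\medskip\noindent\emph{Part 1: the scores.} For an honest $t\in I_j$ let $\ell_t=\beta_t^\top H_j\beta_t$. On the first half, $b_t'=\beta_t+X^+\epsilon$. With $\Gamma_1=(X^+)^\top H_jX^+$,
\[
\ell_t'-\ell_t=2\beta_t^\top H_jX^+\epsilon+\epsilon^\top\Gamma\epsilon,
\qquad
\Gamma=\Gamma_1-\frac{\tr\Gamma_1}{n'-p}(I-XX^+).
\]
The quadratic form is centered because $\tr\Gamma=0$. The matrix $\Gamma_1$ has rank at most $m_j\le n'-p$ and norm at most $C/(n\tau)$, so $\|\Gamma\|_{\rm F}\le C\sqrt{m_j}/(n\tau)$. Also $\|\beta_t^\top H_jX^+\|^2\le C\ell_t/(n\tau)$. By Lemma \ref{lem:std}(ii), with probability at least $1-T^{-5}$,
\begin{equation}\label{eq:score}
|\ell_t'-\ell_t|\le C\sqrt{\frac{\ell_t\Lambda}{n\tau}}+\frac{C\Lambda\sqrt{m_j}}{n\tau}\le\frac{\ell_t}2+\frac{m_j}{100}.
\end{equation}
The last step uses $n\tau\ge C_1\Lambda/\sqrt k$ and $m_j>k$. The same bound holds for $\ell_t''$. The same lemma bounds the residual variance by a constant, so $t$ is valid with probability at least $1-T^{-5}$.

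Let $K_j$ be the set of honest $t\in I_j$ with $\ell_t'\le m_j/20$. On the events above, $t\in K_j$ implies $\ell_t\le0.12\,m_j$ and hence $\ell_t''\le0.19\,m_j$. Therefore
\begin{equation}\label{eq:kept}
\text{the kept honest tasks are exactly }K_j,\qquad\text{and}\qquad \ell_t\le m_j/50\ \Rightarrow\ t\in K_j .
\end{equation}

\noindent\emph{Part 2: the second moment.} The set $K_j$ does not depend on the second halves of the current batch. Given $K_j$, the errors $\xi_t=b_t''-\beta_t$ are thus independent, centered and sub-Gaussian with variance proxy $C/n$. For a unit vector $u$, the variables $(u^\top\xi_t)^2-u^\top V_t''u$ are independent, centered and sub-exponential with norm at most $C/n$. Bernstein's inequality and a $1/4$-net of the sphere give, with probability at least $1-T^{-5}$,
\[
\Big\|\frac1N\sum_{t\in K_j}(\xi_t\xi_t^\top-V_t'')\Big\|_{\rm op}\le\frac Cn(\sqrt q+q).
\]
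Let $B$ and $\Xi$ have columns $\beta_t$ and $\xi_t$, $t\in K_j$. Let the columns of $Z$, at most $p$ in number, be an orthonormal basis of the row space of $B$. For unit vectors $u,v$, the variable $u^\top\Xi Zv$ is sub-Gaussian with variance proxy $C/n$. A net argument gives $\op{\Xi Z}^2\le C(p+\log T)/n$ with probability at least $1-T^{-5}$. Since $B=BZZ^\top$,
\[
B\Xi^\top+\Xi B^\top\succeq-\tfrac12BB^\top-2\,\Xi ZZ^\top\Xi^\top .
\]
Combining these bounds,
\begin{equation}\label{eq:moment}
\frac1N\sum_{t\in K_j}(b_t''b_t''^\top-V_t'')\succeq\frac1{2N}\sum_{t\in K_j}\beta_t\beta_t^\top-\frac Cn(\sqrt q+q)I .
\end{equation}
By a union bound, \eqref{eq:batch}, \eqref{eq:kept} and \eqref{eq:moment} hold in all active rounds with probability at least $1-T^{-2}$. The rest of the proof is deterministic.

\medskip\noindent\emph{Part 3: no inlier is screened out.} We show by induction that in each active round,
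\begin{equation}\label{eq:inv}
\max_{t\in S}\beta_t^\top H_j\beta_t\le\frac{36\bar r}\alpha
\qquad\text{and}\qquad
M_j\succeq P_j\Big(\frac{\alpha\sigma^2}8\bar P-\tau I\Big)P_j .
\end{equation}
The first bound is clear for $j=1$. Suppose that it holds in round $j$. Taking $C_1\ge1800$, \eqref{eq:kept} gives $I_j\cap S\subseteq K_j$. For $t\in S$ put $d_t=\beta_t-\bar\beta_t$. Then $\beta_t\beta_t^\top\succeq\frac12\bar\beta_t\bar\beta_t^\top-d_td_t^\top$, and \eqref{eq:batch} yields
\[
\frac1N\sum_{t\in K_j}\beta_t\beta_t^\top\succeq\alpha_S\Big(\frac{\sigma^2}4\bar P-3h^2\zeta^2I\Big).
\]
The left side is positive semidefinite, so $\alpha_S$ may be replaced by $\alpha$. Each kept corrupted task is valid, so $b_t''b_t''^\top-V_t''\succeq-(C_0/n)I$. By \eqref{eq:batch}, these tasks together lower $M_j$ by at most $C(\eta+q)/n$. With \eqref{eq:moment} and $\tau\ge\tau_k$, this proves the second bound in round $j$.

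Let $M$ be the restriction of $M_j$ to $W_{j+1}$. Its eigenvalues are at least $\tau$, so the second bound gives $\alpha\sigma^2P_{j+1}\bar PP_{j+1}\preceq16M$. For $t\in S$ we have $\bar\beta_t\bar\beta_t^\top\preceq\zeta^2\bar P$. Hence $(P_{j+1}\bar\beta_t)^\top M^{-1}(P_{j+1}\bar\beta_t)\le16\bar r/\alpha$. On $W_{j+1}$ we have $H_{j+1}\preceq M^{-1}+\zeta^{-2}I$. Also $d_t^\top H_{j+1}d_t\le h^2\zeta^2/\tau\le1/\alpha$. Therefore
\[
\beta_t^\top H_{j+1}\beta_t\le2(16\bar r/\alpha+1)+2/\alpha\le36\bar r/\alpha,
\]
which completes the induction.

\medskip\noindent\emph{Part 4: the width decreases.} Let $\Phi_j=-\log\det(\tau H_j)$, with the determinant taken on $W_j$. Since $\tau\ge1/(nT)$, we have $0\le\Phi_j\le m_j\log(\zeta^2/\tau)\le m_j\Lambda$.

In an active round, let $\Sigma$ be the operator on $W_j$ obtained by clipping the eigenvalues of $M_j$ to $[\tau,\zeta^2]$. Then $\Phi_{j+1}=\log\det(\Sigma/\tau)$. Put $R_j=P_j-P_{j+1}$. By \eqref{eq:inv} the eigenvalues of $M_j$ are at least $-\tau$, so $\Sigma\preceq M_j+2\tau R_j$. Step 3 of the algorithm ensures that $\tr(H_jM_j)=N^{-1}\sum_{\rm kept}\ell_t''\le m_j/4$. Thus
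\[
\tr(H_j\Sigma)\le m_j/4+2(m_j-m_{j+1}).
\]
If $m_{j+1}\ge\frac78m_j$, this is at most $m_j/2$, and the AM--GM inequality gives
\[
\Phi_{j+1}-\Phi_j=\log\det(H_j\Sigma)\le-m_j\log2 .
\]
Suppose that rounds $j,\dots,j+2\Lambda-1$ are active and $m_{j+2\Lambda}\ge\frac78m_j$. The last display then applies to each of them. The total decrease of $\Phi$ is at least $2\Lambda\cdot\frac78m_j\log2>m_j\Lambda$, which is impossible. So every $2\Lambda$ active rounds multiply the width by less than $7/8$. If $m_{J+1}>k$, then all $J$ rounds are active and $m_{J+1}\le(7/8)^{8\Lambda}p<1$, a contradiction. Hence $\widehat W_k$ exists.

\medskip\noindent\emph{Part 5: the error.} We have $R_jM_jR_j\preceq\tau R_j$. In an active round, \eqref{eq:inv} therefore gives $\op{R_j\bar A}^2\le16\tau/(\alpha\sigma^2)$. The projector $I-P_{\widehat W_k}$ is the sum of $R_j$ over the active rounds, so
\[
\err(\widehat W_k)^2=\Big\|\sum_{j\ \rm active}\bar A^\top R_j\bar A\Big\|_{\rm op}\le\frac{16J\tau}{\alpha\sigma^2}.
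\]
Since $J=16\Lambda^2$, the proof is complete.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

From here on, constants in lower bounds may depend on $\varepsilon_0$. Put
\[
a=\sqrt2\,\sigma,\qquad \alpha'=\alpha(1+\varepsilon_0/2)\le1-\varepsilon_0/2,\qquad D=\lceil\log_2(10^4T)\rceil .
\]
We reduce the problem to hiding a point mass in a Gaussian mixture on $\R^m$, where $m\le p-r$. Write $\phi=\cN(0,I_m)$, and let $c_0$ be a small constant fixed below.

A \emph{disguise of size $\delta$} consists of a random vector $w\in\R^m$ with $\|w\|=\delta$, a number $\eta'\in[0,\varepsilon_0\eta/100]$, and laws $G_w,E_w$ on $\R^m$ with $G_w(\{w\})\ge\alpha'$. We require the law
\[
L_w=(1-\eta')\,G_w*\phi+\eta'E_w
\]
to satisfy one of the following conditions, for some law $Q$ that does not depend on $w$.
\begin{itemize}
\item[(K)] The vector $w$ is uniform on the sphere, and $T\cdot\KL(L_w\|Q)\le c_0m$ for all $w$.
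\item[(V)] The vector $w$ is uniform on the sphere or on $\{\delta e_1,\dots,\delta e_m\}$, and $T\cdot\TV(L_w,Q)\le0.1$ for all $w$.
\end{itemize}

\begin{lemma}\label{lem:red}
Let $\bar r=4r$ and let Assumption \ref{a3} hold. There are constants $c_0,m_0$ with the following property. Suppose that a disguise of size $\delta$ exists, and that $x=\delta^2/(9na^2)\le1$.
\begin{enumerate}[(i)]
\item If $m\ge m_0k$, every estimator of width at most $k$ has $\err^2\ge x/8$ with probability at least $1/2$, under some member of $\cP$.
\item Suppose that $m\ge m_0$, $w$ is uniform on the sphere, and $n_0\zeta^2x\le c_0m$. Then every estimator has $\|\widehat\beta_0-\beta_0\|^2\ge\zeta^2x/16$ with probability at least $1/2$, under some member of $\cP$ and some Gaussian target with $\beta_0=\bar P\beta_0$ and $\|\beta_0\|\le\zeta$.
\end{enumerate}
For $x\le1\wedge rh^2$, both conclusions hold without assuming a disguise.
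\end{lemma}

\begin{proof}
\emph{The tasks.} Write vectors of $\R^p$ as $(\theta,u)\in\R^r\times\R^m$, with the remaining coordinates zero. Choose orthogonal vectors $\theta^1,\dots,\theta^r\in\R^r$ of norm $a\sqrt r$, each with first coordinate $a$. They are obtained by rotating $a\sqrt r\,e_1,\dots,a\sqrt r\,e_r$. Assign these $r$ types to the tasks cyclically. Put $\tilde w=w/(3a\sqrt n)$, so that $\|\tilde w\|^2=x$. Let $\bar A$ span $\{(\theta,\theta_1\tilde w):\theta\in\R^r\}$, and in (ii) let $\beta_0=\frac\zeta2(e_1,\tilde w)$.

Independently for each task, declare it corrupted with probability $\eta'$. Otherwise draw $u_t\sim G_w$ and set $\beta_t=(\theta^i,u_t/(3\sqrt n))$, where $i$ is its type. If $u_t=w$, then $\beta_t$ lies in the span of $\bar A$ and $\|\beta_t\|^2\le(r+1)a^2\le\zeta^2$. This happens with probability at least $\alpha(1+\varepsilon_0/4)$. By Chernoff's bound and Assumption \ref{a3}, with probability at least $0.99$ every type has at least $\lceil\alpha T/r\rceil$ such tasks. Let $S$ contain exactly that many of each type. The $\theta$-parts then have second moment $a^2I_r$, and the map $\theta\mapsto(\theta,\theta_1\tilde w)$ does not decrease norms. So Assumption \ref{a2} holds. By Markov's inequality, $|F|\le\eta T$ with probability at least $0.99$. The model drawn is therefore in $\cP$ with probability at least $0.98$.

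\emph{Simulation.} We generate the source data from i.i.d.\ vectors $Y_t\sim L_w$. Form $b=(\theta^i,Y_t/(3\sqrt n))$, and add independent $\cN(0,1/(9n))$ noise to the coordinates outside $\R^m$. For an honest task, $b\sim\cN(\beta_t,I_p/(9n))$. Draw a Gaussian design $X$. If $\op X\le3\sqrt n$, draw $y\sim\cN(Xb,I_n-XX^\top/(9n))$; otherwise put $y=0$. For corrupted tasks, this defines their data. For honest tasks, it reproduces \eqref{eq:model} up to a total variation error of at most $Te^{-n/2}\le0.01$ in all. Up to this error, any estimator is a randomized function of $Y_1,\dots,Y_T$ and, in (ii), of the target data.

\emph{Testing.} Let $U\subseteq\R^m$ be the coordinate projection of $\widehat W$ in (i), or of the line spanned by $\widehat\beta_0$ in (ii). Then $\dim U\le m/m_0$, and respectively
\[
\err(\widehat W)\ge\dist(\tilde w,U)/\sqrt2,\qquad\|\widehat\beta_0-\beta_0\|\ge\tfrac\zeta2\dist(\tilde w,U).
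\]
Let $\mathcal A$ be the event $\dist(w,U)<\delta/2$. Consider the reference law under which $Y_t\sim Q$ and the target has coefficient $\frac\zeta2(e_1,0)$. Under it, $U$ is independent of $w$.

If $w$ is uniform on the axes, the reference probability of $\mathcal A$ is at most $4/(3m_0)\le0.1$, because $\sum_i\|P_Ue_i\|^2=\dim U$. If $w$ is uniform on the sphere, it is at most $e^{-c_1m}$ by Lemma \ref{lem:std}(iv). Under (V), first replace $L_w$ by $Q$ at a cost of $0.1$ in total variation. The divergence from the reference law is then at most $c_0m$ for the sources and $n_0\zeta^2x/8\le c_0m$ for the target. In the spherical case Lemma \ref{lem:std}(v) bounds the probability of $\mathcal A$ by $(2c_0m+\log2)/(c_1m)\le0.1$, for small $c_0$ and large $m_0$.

In all cases $\mathcal A$ has probability at most $0.21$ in the regression experiment. With probability at least $0.77$, the model lies in $\cP$ and $\mathcal A$ fails. Some member of $\cP$ therefore has the asserted property.

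\emph{Heterogeneity.} If $x\le1\wedge rh^2$, take $w$ uniform on the sphere, no corrupted tasks, and $u_t=0$ for all $t$. The source data do not depend on $w$. Each $\beta_t$ is within $a\sqrt x\le h\|\beta_t\|$ of the span of $\bar A$. Also $\|\bar P(\theta,0)\|\ge\|\theta\|/\sqrt2$ for all $\theta$. Assumption \ref{a2} thus holds for a set $S$ with $\lceil\alpha T/r\rceil$ tasks of each type, and the testing argument applies unchanged.
\end{proof}

\begin{lemma}\label{lem:disg}
A disguise of size $\delta$ exists whenever $\delta^2$ is at most a small constant times one of
\[
\text{\rm(a) }\frac m{\alpha T},\quad
\text{\rm(b) }1\wedge\frac1\alpha\sqrt{\frac mT},\quad
\text{\rm(c) }\frac{1\wedge(\eta/\alpha)}D,\quad
\text{\rm(d) }\frac1{D^3\sqrt m},\quad
\text{\rm(e) }1\wedge\frac1{\alpha D^2\sqrt m},
\]
where {\rm(e)} requires $18\alpha'D^2\le1$. In {\rm(a)--(d)}, $w$ is uniform on the sphere.
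\end{lemma}

\begin{proof}
We take $\eta'=0$ except in (c).

(a) Let $G_w=\alpha'\Delta_w+(1-\alpha')\Delta_0$ and $Q=\phi$. By convexity $\KL(L_w\|Q)\le\alpha'\delta^2/2$, so (K) holds.

(b) Put $\gamma=\varepsilon_0/2$. Let $G_w$ give mass $\alpha'$ to $w$, mass $\gamma\alpha'$ to $-w/\gamma$, and the rest to $0$. It has mean zero. With $z=y^\top w/\delta$,
\begin{equation}\label{eq:LR}
\frac{d(G_w*\phi)}{d\phi}(y)=1+\alpha'\{g(\delta)+\gamma g(-\delta/\gamma)\},\qquad g(s)=e^{sz-s^2/2}-1-sz .
\end{equation}
Under $\phi$, the second moment of $g(s)$ is $e^{s^2}-1-s^2$. For $\delta\le\gamma$ the $\chi^2$-divergence from $Q=\phi$ is therefore at most $C\alpha^2\delta^4$, and (K) holds.

(c) Keep $G_w$ from (b), and set $\eta'=\varepsilon_0\eta/100$. On $|z|\le2\sqrt D$, the bound $g(s)\le(sz)^2$ for $|sz|\le1$ shows that \eqref{eq:LR} is at most $1+C\alpha\delta^2D\le1+\eta'$. Thus $(1-\eta')G_w*\phi\le\phi$ on that set. Let $E_w$ be the normalized positive part of $\phi-(1-\eta')G_w*\phi$. Before normalization this part has mass at least $\eta'$, so $L_w\le\phi$ wherever $(1-\eta')G_w*\phi\le\phi$. Hence
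\[
\TV(L_w,\phi)\le(G_w*\phi)(|z|>2\sqrt D)\le2e^{-D},
\]
and (V) holds.

(d) The idea is that, after adding noise, a point mass is almost exactly a bounded signed combination of Gaussian clouds. For complex $s$ with $|s|<1$, let $\Psi(s)\in L^1(\R^m)$ be the analytic continuation of the density of $\cN(w,(1+s)I_m)$. Direct integration gives
\[
\|\Psi(s)\|_1=\Big(\frac{|1+s|}{\mathrm{Re}(1+s)}\Big)^{m/2}\le(1-|s|^2)^{-m/4}.
\]
This is at most $2$ for $|s|\le2b$, where $b=1/(4\sqrt m)$. Take $s_j,\omega_j$ from Lemma \ref{lem:cheb}. The signed measure $\nu_w=\Delta_w-\sum_j\omega_j\cN(w,s_jI)$ has total mass zero, and $\|\nu_w*\phi\|_1\le18\cdot2^{-D}$. The same holds for $\nu_0$.

Let $\pi_j=|\omega_j|/\sum_l|\omega_l|\ge|\omega_j|/9$. Define
\[
\bar G=\alpha'\Delta_0+(1-\alpha')\sum_j\pi_j\cN(0,s_jI),\qquad Q=\bar G*\phi .
\]
Then $\bar G+\alpha'(\nu_w-\nu_0)=\alpha'\Delta_w+\mu$, where
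\[
\mu=\sum_j\Big[(1-\alpha')\pi_j\,\cN(0,s_jI)-\alpha'\omega_j\{\cN(w,s_jI)-\cN(0,s_jI)\}\Big]
\]
has total mass $1-\alpha'$. We check that $\mu$ is nearly positive. The density ratio of $\cN(w,s_jI)$ to $\cN(0,s_jI)$ at $u$ is $e^{vz-v^2/2}$, where $v=\delta/\sqrt{s_j}$ and $z=u^\top w/(\delta\sqrt{s_j})$. Since $s_j\ge b/D^2$, our bound on $\delta$ makes $v\sqrt D$ as small as we wish. The ratio is then within $\varepsilon_0/18$ of $1$ on $|z|\le2\sqrt D$, so the $j$th bracket is nonnegative there. Its negative part elsewhere has mass at most $4|\omega_j|e^{-D}$. In total, the negative part of $\mu$ has mass at most $36e^{-D}$.

Let $G_w$ be $\alpha'\Delta_w$ plus the positive part of $\mu$, rescaled to mass $1-\alpha'$. Then
\[
\|G_w*\phi-Q\|_1\le36\cdot2^{-D}+72e^{-D}\le0.1/T,
\]
so (V) holds.

(e) We replace the Gaussian clouds by sparse ones. Let $w=\delta e_i$ with $i$ uniform. Let $\Pi_s$ be the law of a vector with independent coordinates, each equal to $\pm\delta$ with probability $s/2$ per sign and to $0$ otherwise. Let $\Pi_s^i$ be the same law with coordinate $i$ fixed at $\delta$. Then $\Pi_0^i=\Delta_w$ and $\Pi_s\ge(s/2)\Pi_s^i$.

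The density of $\Pi_s^i*\phi$ with respect to $\cN(w,I_m)$ is $\prod_{l\ne i}\{1+s\psi(y_l)\}$, where $\psi(y)=e^{-\delta^2/2}\cosh(\delta y)-1$. Under $\cN(0,1)$, the function $\psi$ has mean zero and variance $\cosh(\delta^2)-1\le\delta^4$. By Cauchy--Schwarz, $\|\Pi_s^i*\phi\|_1\le(1+|s|^2\delta^4)^{m/2}$ for complex $s$. With $b=18\alpha'D^2\le1$, our bound on $\delta$ makes this at most $2$ for $|s|\le2b$.

Take $s_j,\omega_j$ from Lemma \ref{lem:cheb}, define $\pi_j$ as before, and put
\[
\bar G=\sum_j\pi_j\Pi_{s_j},\qquad
G_w=\bar G+\alpha'\Big(\Delta_w-\sum_j\omega_j\Pi_{s_j}^i\Big),\qquad Q=\bar G*\phi .
\]
Since $s_j\ge18\alpha'$, we have $\pi_j\Pi_{s_j}\ge\alpha'|\omega_j|\Pi_{s_j}^i$. Thus $G_w$ is a probability measure with $G_w\ge\alpha'\Delta_w$. Finally $\|G_w*\phi-Q\|_1\le18\cdot2^{-D}$, so (V) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) It suffices to treat each term of $\underline\rho(k)$ separately. Apply Lemma \ref{lem:red}(i), decreasing $\delta$ if necessary so that $x\le1$. The choice $m=p-r$, with Lemma \ref{lem:disg}(a)--(c) and the heterogeneity case of Lemma \ref{lem:red}, gives all terms that do not involve $k$.

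For the remaining term take $m=\lceil m_0k\rceil\le p-r$. If $18\alpha'D^2\le1$, use (e). Otherwise $1/\alpha\lesssim D^2$, and we use (d). In both cases $\delta^2\asymp D^{-5}\{1\wedge1/(\alpha\sqrt k)\}$ is allowed.

(ii) Let $L=\lceil4k/r\rceil$. For small $c$ we have $Lr\le p$ and $2\alpha L\le1$. Choose $A_1,\dots,A_L\in\R^{p\times r}$ with orthonormal columns and mutually orthogonal ranges. For each column of each $A_l$, give $\lceil\alpha T/r\rceil$ tasks a coefficient equal to $\sigma\sqrt r$ times that column. Give the other tasks coefficient zero. Each $A_l$ can serve as $\bar A$, with the same law of the data.

Since $\sum_l\|P_{\widehat W}A_l\|_{\rm F}^2\le k\le Lr/4$, at least half of the indices have $\|P_{\widehat W}A_l\|_{\rm F}^2\le r/2$. For these indices $\op{(I-P_{\widehat W})A_l}^2\ge1/2$. Averaging over $l$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:TL}}

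(i) Condition on $\mathcal W$, which has at most $T$ elements by Assumption \ref{a3}. Let $\epsilon$ be the target noise. By Lemma \ref{lem:std}(i) and (ii), with probability at least $1-T^{-2}$ all singular values of $X_0$ are of order $\sqrt{n_0}$, and
\[
\|P_{X_0(W+W')}\,\epsilon\|^2\le C(\dim W+\dim W'+\log T)\qquad\text{for all }W,W'\in\mathcal W .
\]
Let $(\tilde W,\tilde\beta)$ be the minimizer in Step 2. Fix $W\in\mathcal W$ and put $\beta=P_W\beta_0$. By optimality,
\[
\|X_0(\tilde\beta-\beta_0)\|^2\le\|X_0(\beta-\beta_0)\|^2+2\epsilon^\top X_0(\tilde\beta-\beta)+C_2(\dim W-\dim\tilde W).
\]
The cross term is at most
\[
4\|P_{X_0(W+\tilde W)}\,\epsilon\|^2+\tfrac12\|X_0(\tilde\beta-\beta_0)\|^2+\tfrac12\|X_0(\beta-\beta_0)\|^2 .
\]
For $C_2\ge4C$ the terms in $\dim\tilde W$ can be dropped. Projection onto the ball does not increase the error, so
\begin{equation}\label{eq:oracle}
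\|\widehat\beta_0-\beta_0\|^2\lesssim\zeta^2\wedge\min_{W\in\mathcal W}\Big\{\dist(\beta_0,W)^2+\frac{\dim W+\log T}{n_0}\Big\}.
\end{equation}
The choice $W=\R^p$ gives the bound $\Lambda p/n_0$.

Now let $s=\bar r/\alpha$ and $k=\lceil C_1s+(sn_0/n)^{2/3}\rceil$. Then $k/n_0+\zeta^2\rho(k)$ is at most a constant times the sum in braces in $\mathcal R(s)$. If $\tau_k>\zeta^2$, then $\Lambda^5\rho(k)\gtrsim1$ and the bound $\zeta^2$ in \eqref{eq:oracle} suffices. Otherwise $2^{-2\Lambda}\zeta^2\le\tau_k\le\zeta^2$, so the grid contains some $\tau\in[\tau_k,2\tau_k]$. By Theorem \ref{thm:upper}, with probability at least $1-T^{-2}$ some $W\in\mathcal W$ has width at most $k$ and
\[
\dist(\beta_0,W)^2\le\zeta^2(h+\err(W))^2\lesssim\Lambda^5\zeta^2\rho(k).
\]
Substituting into \eqref{eq:oracle} proves (i).

(ii) The term $(r/n_0)\wedge\zeta^2$ is the classical lower bound for regression on a known $r$-dimensional ball, by the methods of Le Cam and Fano (Tsybakov, 2009, Chapter 2).

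For the other terms, note that $\zeta^2x\asymp r\delta^2/n$ in Lemma \ref{lem:red}, and that $\delta$ may always be decreased. So each bound $\delta^2$ in Lemma \ref{lem:disg}(a)--(d), with $m_0\le m\le p-r$, yields a lower bound of order
\[
\frac{r\delta^2}n\wedge\frac m{n_0}\wedge\zeta^2 .
\]
With $m=p-r$, cases (a)--(c) give the terms in $p/T$ and $\eta$. Here we use $\sqrt{p/T}\le(1\wedge\sqrt{p/T})+p/T$. The heterogeneity case gives the term in $h$.

Finally let $m_*=(rn_0/n)^{2/3}$, so that $m_*/n_0=r/(n\sqrt{m_*})=(r^2/(n^2n_0))^{1/3}$. If $m_*\le m_0$, this term is $O(r/n_0)$ and is already covered. Otherwise use (d) with $m=\lceil m_*\rceil\wedge(p-r)$. The resulting bound is at least $cD^{-3}\{(m_*/n_0)\wedge(p/n_0)\wedge\zeta^2\}$. The largest of these lower bounds is at least $c\,\mathcal R(r)/D^3$.\qed

\section{Supplementary Lemmas}

\begin{lemma}\label{lem:cheb}
Let $D\ge2$ be an integer and $b>0$. There are $s_0,\dots,s_D\in[b/D^2,b]$ and real weights with $\sum_j\omega_j=1$ and $\sum_j|\omega_j|\le9$, such that the following holds. If $\Psi$ takes values in a Banach space, is analytic on a neighborhood of the disc $|s|\le2b$, and has norm at most $2$ on that disc, then
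\[
\Big\|\Psi(0)-\sum_j\omega_j\Psi(s_j)\Big\|\le18\cdot2^{-D}.
\]
\end{lemma}

\begin{proof}
Map $[-1,1]$ affinely onto $[b/D^2,b]$. Let $s_j$ be the images of the $D+1$ extremal points of the Chebyshev polynomial $\mathsf T_D$, and let $\omega_j$ be the values at $0$ of the Lagrange basis polynomials. Then $f(0)=\sum_j\omega_jf(s_j)$ for every polynomial $f$ of degree at most $D$. In particular $\sum_j\omega_j=1$.

Since $0$ lies outside the interval, the signs of the $\omega_j$ alternate, as do the values $\pm1$ of $\mathsf T_D$ at its extremal points. With $x_0=(D^2+1)/(D^2-1)$, it follows that
\[
\sum_j|\omega_j|=\mathsf T_D(x_0)\le\Big(x_0+\sqrt{x_0^2-1}\Big)^D=\Big(\frac{D+1}{D-1}\Big)^D\le9 .
\]
By Cauchy's estimates, $\Psi$ differs from its degree-$D$ Taylor polynomial at $0$ by at most $2\cdot2^{-D}$ on $[0,b]$. Apply the interpolation identity to that polynomial.
\end{proof}

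\begin{lemma}[Standard facts]\label{lem:std}
\leavevmode
\begin{enumerate}[(i)]
\item Under Assumption \ref{a1}, a design with $n\ge C(p+\log T)$ rows has all singular values in $[c\sqrt n,C\sqrt n]$ with probability at least $1-T^{-5}$. A standard Gaussian design with $p\le n$ has norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$.
\item Let $\epsilon$ have independent centered coordinates with bounded sub-Gaussian norms. For fixed $v$, $\Gamma$ and $x\ge1$, with probability at least $1-4e^{-x}$,
\[
|v^\top\epsilon|\le C\|v\|\sqrt x,\qquad
|\epsilon^\top\Gamma\epsilon-\mathbb E\,\epsilon^\top\Gamma\epsilon|\le C(\|\Gamma\|_{\rm F}\sqrt x+\op\Gamma\,x).
\]
\item Sample a fixed number of matrices without replacement from a list of positive semidefinite $d\times d$ matrices of norm at most $B$. If the expected sum is $\succeq\mu I$, then the sum is $\succeq\frac\mu2I$ with probability at least $1-de^{-\mu/(8B)}$. A hypergeometric variable with mean $\mu$ is at most $2\mu+Cx$ with probability at least $1-e^{-x}$.
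\item If $w$ is uniform on the unit sphere of $\R^m$, $m\ge C$, and $U$ is a fixed subspace with $\dim U\le m/4$, then $\mathbb P\{\dist(w,U)<1/2\}\le e^{-c_1m}$ for a universal $c_1>0$.
\item For laws $\mathbb P,\mathbb Q$ and any event $\mathcal A$, we have $\mathbb P(\mathcal A)\log\{1/\mathbb Q(\mathcal A)\}\le\KL(\mathbb P\|\mathbb Q)+\log2$.
\end{enumerate}
\end{lemma}

Parts (i), (ii) and (iv) follow from Vershynin (2018, Chapters 2 and 4--7). Part (iii) follows from Tropp (2011, Theorem 2.2). Part (v) is the data processing inequality applied to the indicator of $\mathcal A$.

\end{document}
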